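\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}

\title{Which Rankings Can an Explanation Respect?\\ Linear Attribution Methods for Monotonic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monotonic models encode two kinds of knowledge: that a feature raises the prediction, and that one feature outranks another. A faithful explanation should increase a feature's attribution when the feature increases, and should charge more per unit to the higher-ranked feature. The baseline Shapley value does only the first, and Integrated Gradients only the second. Can a linear method do both if it is told the ranking? We construct such a method whenever the ranked pairs are disjoint, for continuous features and for counts. We prove that none exists once the ranking connects four features, or three features that do not form a chain. Chains of three are also impossible if the combined attribution of each ranked pair must respond monotonically. Under this group axiom the classification is complete: a linear method exists if and only if no feature belongs to two ranked pairs.
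\end{abstract}

\section{Introduction}

Lenders who use machine learning must be able to explain their decisions. The usual tool is an attribution method, which divides the difference between a prediction and a baseline prediction among the features. The baseline Shapley value (BShap) \cite{lundberg,many} and Integrated Gradients (IG) \cite{ig} are the standard examples. Both are linear in the model, so an ensemble can be explained one member at a time.

Credit models are also built to obey domain knowledge \cite{chenye,gupta}. An extra late payment must not lower the predicted risk, and a payment that is 90 days late must count at least as much as one that is 60 days late. Chen \cite{chen} asked whether explanations inherit such properties, and studied two main axioms. Demand individual monotonicity (DIM) says that the attribution of a feature grows with the feature. Average strong pairwise monotonicity (ASPM) says that a higher-ranked feature receives at least as much per unit. BShap preserves DIM but not ASPM, and IG preserves ASPM but not DIM. Chen left open the design of a method with both properties, and of a Shapley-type method that respects rankings of discrete features. Later work developed axioms for groups of features \cite{groups}, asset pricing \cite{pricing}, and text \cite{text}.

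The cost-sharing literature rules out one approach. Friedman and Moulin \cite{fm}, following Moulin \cite{moulin}, showed that additivity, the dummy axiom and DIM are incompatible with equal unit prices for perfect substitutes. Since ASPM forces equal unit prices for perfect substitutes, no linear method can serve all monotonic models and all rankings at once. That result concerns the class of \emph{all} nondecreasing functions. In practice the ranking is fixed before training. The explainer may use it, and only needs to handle models that obey it.

This leads to our question. \textbf{For which rankings is there a linear attribution method that preserves the monotonicity axioms on the models obeying that ranking?} Our contributions are as follows.
\begin{enumerate}
\item If the ranked pairs are disjoint, we give an explicit linear method that preserves DIM and ASPM. For count features it uses only integer inputs. The Friedman--Moulin obstruction therefore disappears on these model classes.
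\item We prove that no such method exists if the ranking connects four features, or three features that do not form a chain.
\item We prove that a chain of three is impossible if one adds group DIM \cite{groups} for ranked pairs, an axiom that our method satisfies. This completes the classification under group DIM. It already applies to three past-due counts capped at four, which is the setting of Chen's experiments.
\end{enumerate}
One case is not settled: a chain of exactly three features without the group axiom.

Several tools come from earlier work. The representation of linear methods by lattice paths is due to Wang \cite{wang} and Moulin and Vohra \cite{mv}; we derive a version for ranked features. Our construction applies the Shapley value to blocks, as in \cite{owen,groups}, and divides a block's value in the spirit of serial cost sharing \cite{serial}. Cumulative counts appear as coordinates in \cite[Example 4.1]{groups} and, as we recall, in a proposal called the generalized monotonic Shapley value. Group versions of DIM on the unrestricted class are studied in \cite{ms}.

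Section 2 gives the definitions. Section 3 states and proves the classification. Section 4 discusses examples, and Section 5 concludes.

\section{Preliminaries}

There are $m$ features. The input space $X$ is either a box $[a,b]\subset\R^m$ with nonempty interior or a grid $\{0,\dots,N\}^m$. A \emph{model} is a Lipschitz function $f:X\to\R$; on a grid, every function qualifies. We write $y$ for a general input and $e_i$ for the unit vectors. Limits of bounded sequences are taken along a fixed free ultrafilter. Such limits always exist, are linear, preserve weak inequalities, and agree with ordinary limits when those exist.

\subsection{Attribution}

\begin{definition}[Baseline attribution method]
A baseline attribution method (BAM) on a class of models assigns a vector $A(x,x',f)\in\R^m$ to each explicand $x\in X$, baseline $x'\in X$, and model $f$ in the class.
\end{definition}

BShap is the Shapley value of the game in which a coalition $S$ has value $f(x_S;x'_{\neg S})$. IG gives feature $i$ the amount $(x_i-x_i')\int_0^1\partial_if(x'+t(x-x'))\,dt$.

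\subsection{Individual and pairwise monotonicity}

A model is \emph{nondecreasing along} $d\in\R^m$ if $f(y+cd)\ge f(y)$ whenever $c>0$ and both points lie in $X$. On a box this is equivalent to $\nabla f\cdot d\ge0$ almost everywhere. Individual monotonicity in feature $i$ is the case $d=e_i$. Strong pairwise monotonicity of $\beta$ over $\gamma$ is the case $d=e_\beta-e_\gamma$.

\begin{definition}[Ranking]
A ranking consists of a set $I$ of features and a strict partial order $\succ$ on $I$. The class $\F_\succ$ contains the models that are nondecreasing along $e_i$ for all $i\in I$, and along $e_\beta-e_\gamma$ for all \emph{ranked pairs} $\beta\succ\gamma$. The \emph{components} of the ranking are those of the graph whose edges are the ranked pairs.
\end{definition}

Features outside $I$ are unconstrained. Three kinds of small ranking will matter:
\begin{itemize}
\item a \emph{chain} $1\succ2\succ\dots\succ k$;
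\item a \emph{fork}, with $1\succ2$ and $1\succ3$, where $2$ and $3$ are incomparable;
\item a \emph{join}, with $1\succ3$ and $2\succ3$, where $1$ and $2$ are incomparable.
\end{itemize}

\begin{example}\label{ex:credit}
The numbers of payments that were 90 or more, 60--89, and 30--59 days late form a chain of three.
\end{example}

\subsection{Axioms}

\begin{definition}[Admissible method]
A BAM on $\F_\succ$ is \emph{admissible} if the following hold for all explicands, baselines, and models in $\F_\succ$.
\begin{itemize}
\item \textbf{Completeness:} $\sum_iA_i=f(x)-f(x')$.
\item \textbf{Linearity:} $A(\lambda f+\mu g)=\lambda A(f)+\mu A(g)$ for $\lambda,\mu\ge0$.
\item \textbf{Dummy:} $A_i=0$ if $x_i=x_i'$ or if $f$ does not depend on feature $i$.
\item \textbf{Calibration:} if $f$ is affine with slopes $w_i$, then $A_i=w_i(x_i-x_i')$.
\item \textbf{DIM:} for $i\in I$, $A_i$ is nondecreasing in $x_i$.
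\item \textbf{ASPM:} if $\beta\succ\gamma$, $x_\beta>x_\beta'$ and $x_\gamma>x_\gamma'$, then $A_\beta/(x_\beta-x'_\beta)\ge A_\gamma/(x_\gamma-x'_\gamma)$.
\end{itemize}
\end{definition}

The method may depend on the ranking in any way. The first four axioms hold for both BShap and IG. The other two axioms of \cite{chen} follow: average individual monotonicity ($A_i\ge0$ for $i\in I$ when $x\ge x'$) follows from DIM and dummy, and average weak pairwise monotonicity for a ranked pair is a special case of ASPM.

Chen, Chen and Ye \cite[Definition 4.13]{groups} require DIM for the total attribution of a group. We apply their axiom with each ranked pair regarded as a group.

\begin{definition}[Group demand individual monotonicity]
A BAM preserves GDIM if, whenever $\beta\succ\gamma$, the sum $A_\beta+A_\gamma$ is nondecreasing in $x_\beta$ and in $x_\gamma$.
\end{definition}

\begin{example}
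In Example~\ref{ex:credit}, $A_1+A_2$ is the attribution of payments at least 60 days late. GDIM says that one more such payment cannot lower it.
\end{example}

\section{Preserving Monotonicity}

\begin{theorem}\label{thm:main}
Fix a ranking.
\begin{enumerate}
\item[(a)] If every component has at most two features, then on every box and every grid there is an admissible BAM that preserves GDIM.
\item[(b)] If some component has at least four features, or has three features and is not a chain, then there is no admissible BAM on any box, nor on any grid with $N\ge N_0$. Here $N_0$ is an absolute constant.
\item[(c)] If the ranking contains a chain of three, then no admissible BAM preserves GDIM on any box, nor on any grid with $N\ge4$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:iff}
On any box, and on any grid with $N\ge54$, an admissible BAM that preserves GDIM exists if and only if no feature belongs to two ranked pairs.
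\end{corollary}

We first construct the method for (a). We then reduce (b) and (c) to four small rankings and treat them in turn.

\subsection{Ranked pairs}

Suppose that the ranked pairs are disjoint. Divide the features into $l$ blocks: the ranked pairs and the remaining single features. For a block $G$ and a displacement $z$ of its features from the baseline, put
\[
\varphi_G(z)=\sum_S\frac{|S|!\,(l-|S|-1)!}{l!}\Big(f(x'_G+z;\,x_S;\,x'_{\rm rest})-f(x'_G;\,x_S;\,x'_{\rm rest})\Big),
\]
where $S$ ranges over sets of other blocks. Then $\varphi_G(x_G-x_G')$ is the Shapley value of $G$ in the game played by the blocks. The function $\varphi_G$ does not depend on $x_G$, vanishes at $0$, and inherits the monotonicity of $f$.

\begin{definition}[Ranked Shapley value, RShap]
A single feature $i$ receives $\varphi_{\{i\}}(x_i-x_i')$. For a ranked pair $G=(\beta,\gamma)$, write $\varphi=\varphi_G$ and $(p,q)=x_G-x_G'$. If $p,q>0$, define the \emph{premium}
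\[
\Pi(p)=\sum_{j=0}^{\lfloor p/\eta\rfloor-1}\big(\varphi((j+1)\eta,0)-\varphi(j\eta,\eta)\big).
\]
On a grid take $\eta=1$, and on a box take the limit over $\eta=1/n\to0$. Set
\[
A_\beta=\Pi(p)+\frac{p}{p+q}\big(\varphi(p,q)-\Pi(p)\big),\qquad A_\gamma=\frac{q}{p+q}\big(\varphi(p,q)-\Pi(p)\big).
\]
If $p\le0$ or $q\le0$, set $A_\beta=\varphi(p,0)$ and $A_\gamma=\varphi(p,q)-\varphi(p,0)$.
\end{definition}

For continuously differentiable models, $\Pi(p)=\int_0^p(\partial_\beta\varphi-\partial_\gamma\varphi)(t,0)\,dt$. Each severe event is charged its excess over a mild event, and the rest of the block's value is shared equally among all events.

\begin{proposition}\label{prop:pair}
RShap is admissible and preserves GDIM.
\end{proposition}

\begin{proof}
Linearity is clear. Each block receives its Shapley value, which gives completeness. Monotonicity of $\varphi_G$ gives GDIM, as well as DIM for single features. Dummy and calibration for single features are immediate.

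Consider a pair with $p,q>0$. Each term of the premium is nonnegative by strong pairwise monotonicity. Each is at most $\varphi((j+1)\eta,0)-\varphi(j\eta,0)$ by monotonicity in $\gamma$. Hence $\Pi$ is nondecreasing and
\[
0\le\Pi(p)\le\varphi(p,0)\le\varphi(p,q).
\]
ASPM follows from $A_\beta/p-A_\gamma/q=\Pi(p)/p$.

For DIM, note that $A_\gamma$ is a product of two nonnegative factors, each nondecreasing in $q$. Also,
\[
A_\beta=\frac q{p+q}\,\Pi(p)+\frac p{p+q}\,\varphi(p,q).
\]
Both averaged quantities are nonnegative and nondecreasing in $p$, and the weight on the larger one increases with $p$. When $p\le0$ or $q\le0$, each attribution is nondecreasing in its own displacement, and is nonpositive when that displacement is nonpositive. So DIM also holds across the two cases.

If $f$ is affine, then $\Pi(p)=(w_\beta-w_\gamma)p$, which gives calibration. If $f$ ignores $\gamma$, then $\Pi(p)=\varphi(p,q)$ and $A_\gamma=0$. If $f$ ignores $\beta$, then it also ignores $\gamma$, because $\beta\succ\gamma$, and so $\varphi=0$. The remaining cases of dummy and calibration can be read off the formulas.
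\end{proof}

\subsection{Reduction to small rankings}

Let $T$ be a chain, a fork, or a join. Write $\F_T$ for its class of models on a cube $Q=[0,\bar N]^T$.

\begin{definition}[System]
An \emph{$N$-system} on $T$ is a family of linear functionals $A_i^x$, indexed by $i\in T$ and $x\in\{1,\dots,N\}^T$, on the Lipschitz functions on a cube $Q$ with $\bar N\ge N$. With baseline $0$, it must satisfy completeness and calibration. On $\F_T$ it must also satisfy DIM, ASPM and $A_i^x\ge0$.
\end{definition}

\begin{lemma}\label{lem:reduce}
Suppose that a ranking restricts to $T$ on some set of features. An admissible BAM on a box yields an $N$-system on $T$ for every $N$, and one on $\{0,\dots,N\}^m$ yields an $N$-system. If the BAM preserves GDIM, so does the system.
\end{lemma}

\begin{proof}
Use the lower corner of $X$ as the baseline and translate it to $0$. For a box, rescale all features by a common factor so that $X\supset[0,N]^m$.

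For each feature $k$, let $T_k=\{j\in T:j\preceq k\}$. Define a linear map $L:\R^m\to\R^T$ as follows. Put $Le_k=0$ if $T_k$ is empty, and $Le_k=e_j$ if $T_k$ has a greatest element $j$. Two cases remain: put $Le_k=e_1$ if $T$ is a fork and $T_k=\{2,3\}$, and put $Le_k=e_1+e_2$ if $T$ is a join and $T_k=T$.

If $k\succ k'$, then $T_k\supset T_{k'}$. Inspecting the cases shows that $Le_k$ and $Le_k-Le_{k'}$ are sums of directions along which members of $\F_T$ are nondecreasing. Choose $Q\supset L(X)$. Then $f\circ L\in\F_\succ$ for every $f\in\F_T$.

Put $A_i^x(f)=A_i((x,0),0,f\circ L)$. The features outside $T$ stay at the baseline and receive zero, so the required properties carry over. Every Lipschitz function on $Q$ enters $\F_T$ after a suitable linear member of $\F_T$ is added. Hence $A_i^x$ extends linearly to all of them.
\end{proof}

\begin{remark}
Allowing only smooth models would not avoid the impossibility results. Let $\kappa$ be a smooth probability density supported inside $Q$, and put $f_\varepsilon(y)=\int f((1-\varepsilon)y+\varepsilon w)\kappa(w)\,dw$. This smoothing is linear and preserves $\F_T$. Using $f_\varepsilon$ in the proof above and taking the limit $\varepsilon=1/n\to0$ again gives a system.
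\end{remark}

We attach functionals to the \emph{basic directions} of $T$. If $\gamma$ is minimal, the direction $d=e_\gamma$ has $\Lambda_d^x=A_\gamma^x/x_\gamma$. If $\beta$ is immediately above $\gamma$, the direction $d=e_\beta-e_\gamma$ has $\Lambda^x_d=A_\beta^x/x_\beta-A_\gamma^x/x_\gamma$. A function lies in $\F_T$ exactly when it is nondecreasing along all basic directions. The next lemma shows that the sign of $\Lambda_d^x$ requires only one of them.

\begin{lemma}\label{lem:dir}
If a Lipschitz function $f$ is nondecreasing along a basic direction $d$, then $\Lambda_d^x(f)\ge0$. If $d=e_\gamma$, then $A_\gamma^x(f)$ is also nondecreasing in $x_\gamma$. In particular, $\Lambda_d^x(f)=0$ if $f$ is constant along $d$.
\end{lemma}

\begin{proof}
There is a linear function $\ell$ that vanishes on $d$ and is positive on the other basic directions. For chains and joins, this holds because the basic directions form a basis. For a fork, take $2y_1+2y_2+y_3$ when $d=e_1-e_2$ and $2y_1+y_3$ when $d=e_2$; the other cases are symmetric. For large $C$ we have $f+C\ell\in\F_T$, while $\Lambda^x_d(\ell)=0$ by calibration. Apply the axioms to $f+C\ell$.
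\end{proof}

\subsection{Forks}

The following lemma is a form of the obstruction in \cite{moulin,fm}. We prove it in the form needed here.

\begin{lemma}\label{lem:fm}
There are no linear functionals $B_1^z,B_2^z$ on the Lipschitz functions on $\R_{\ge0}^2$, for $z\in\{(1,1),(1,8)\}$, with all of the following properties:
\begin{enumerate}
\item[(i)] $B_1^z(\chi)+B_2^z(\chi)=\chi(z)-\chi(0)$;
\item[(ii)] $B_i^z(\chi)\ge0$ if $\chi$ is nondecreasing in $y_i$;
\item[(iii)] $B_1^z(\chi)/z_1=B_2^z(\chi)/z_2$ if $\chi$ is a function of $y_1+y_2$;
\item[(iv)] $B_2^{(1,8)}(\chi)\ge B_2^{(1,1)}(\chi)$ if $\chi$ is nondecreasing in $y_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (ii), $B_i^z$ vanishes on functions that do not depend on $y_i$. Let $r(t)=\min(\max(t,0),1)$ and $\chi=r(y_1)r(y_2)$.

Put $g(t)=\int_0^tr(\tau-1)\,d\tau$. The function $\chi-g(y_1+y_2)+(y_2-1)^+$ is nondecreasing in $y_2$. At $z=(1,1)$, the functional $B_2$ equals $g(2)/2=1/4$ on $g(y_1+y_2)$ and $0$ on $(y_2-1)^+$. Thus $B_2^{(1,1)}(\chi)\ge1/4$.

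At $z=(1,8)$, put $\psi=r(y_1)-\chi$. Since $\psi(z)=\psi(0)=0$, we have $B_2(\chi)=-B_2(\psi)=B_1(\psi)$. The function $\min(y_1+y_2,2)-\psi$ is nondecreasing in $y_1$, so $B_1(\psi)\le2/9$. As $2/9<1/4$, this contradicts (iv).
\end{proof}

\begin{proposition}\label{prop:fork}
There is no $16$-system on a fork.
\end{proposition}

\begin{proof}
Given $\chi$ and $z$, take $f(y)=\chi((y_1+y_2)/2,\,y_3/2)$ and $x=(1,1,2z_2)$. Since $f$ is constant along $e_1-e_2$, Lemma~\ref{lem:dir} gives $A_1^x(f)=A_2^x(f)$. Put $B_1^z(\chi)=2A_2^x(f)$ and $B_2^z(\chi)=A_3^x(f)$. Property (i) is completeness. Properties (ii)--(iv) follow from Lemma~\ref{lem:dir} with the directions $e_2$, $e_3$ and $e_1-e_3$. This contradicts Lemma~\ref{lem:fm}.
\end{proof}

\subsection{Random paths}

For chains and joins we change coordinates. On a chain put $u_k=y_1+\dots+y_k$. On a join put $u=(y_1,\,y_2,\,y_1+y_2+y_3)$. Each basic direction raises exactly one coordinate $u_k$ by one; call its functional $\Lambda_k^x$. Put $s=u(x)$ and $D_k^x=s_k\Lambda_k^x$. Then
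\begin{equation}\label{eq:share}
A_i^x=\sum_{k:\ y_i\text{ occurs in }u_k}\frac{x_i}{s_k}\,D_k^x,\qquad\qquad\sum_kD_k^x=\sum_iA_i^x.
\end{equation}

Let $\Omega$ be the finite set of lattice points $\lfloor u+\xi\mathbf 1\rfloor$ with $u\in u(Q)$ and $0\le\xi<1$. Points of $\Omega$ satisfy $0\le u_1\le u_2\le\cdots$ for a chain, and $u_3\ge u_1+u_2-1$ for a join. A \emph{$k$-step} is a move within $\Omega$ that raises $u_k$ by one.

We identify a function $h$ on $\Omega$ with its Lov\'asz interpolation \cite{lovasz}, given by $u\mapsto\int_0^1h(\lfloor u+\xi\mathbf1\rfloor)\,d\xi$. The interpolation is Lipschitz and agrees with $h$ at lattice points. It is nondecreasing in $u_k$ if $h$ is nondecreasing along $k$-steps.

\begin{lemma}\label{lem:path}
For each $x$ there is a random path $\Gamma^x$ of steps from $0$ to $s$ such that, for all $h$ and $k$, $D_k^x(h)$ is the expected sum of the increments of $h$ over the $k$-steps of $\Gamma^x$.
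\end{lemma}

\begin{proof}
By Lemma~\ref{lem:dir}, $D_k^x(h)\ge0$ whenever all $k$-step increments of $h$ are nonnegative. By Farkas's lemma, $D_k^x$ is a nonnegative combination of these increments. The identity $\sum_kD_k^x(h)=h(s)-h(0)$ says that the coefficients form a unit flow from $0$ to $s$. The graph of steps is acyclic, so this flow is a mixture of paths.
\end{proof}

Call $U\subset\Omega$ an \emph{upper set} if no step leaves it, and identify $U$ with its indicator, which belongs to $\F_T$. If $0\notin U$ and $s\in U$, then $D_k^x(U)$ is the probability that $\Gamma^x$ enters $U$ by a $k$-step.

\begin{lemma}\label{lem:support}
Let $i$ be a maximal feature, so that $u_i=y_i$, and suppose that $y_i$ occurs in $u_k$ with $k\neq i$. Almost surely, every point of $\Gamma^x$ satisfies $u_k-u_i\le s_k-s_i+1$.
\end{lemma}

\begin{proof}
Let $\sigma=s_k-s_i$ and $1\le t\le x_i$, and put $U=\{u_i\ge t\}\cup\{u_k>t+\sigma\}$. If $x_i$ is lowered to $t$, the path enters $U$ by an $i$-step, so $A_i(U)=1$. By DIM, $A_i^x(U)\ge1$. In \eqref{eq:share}, every term other than $D_i^x$ has coefficient below one. Hence $\Gamma^x$ also enters $U$ by an $i$-step, almost surely. Its points with $u_i=t-1$ therefore have $u_k\le t+\sigma$. Points with $u_i=s_i$ satisfy the bound trivially.
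\end{proof}

\subsection{Joins}

In a join, DIM forces the path to postpone the last unit of feature $1$ until feature $2$ is well advanced. By symmetry it also forces the opposite order.

\begin{proposition}\label{prop:join}
There is no $54$-system on a join.
\end{proposition}

\begin{proof}
Let $n=27$, $x^-=(n,2n,1)$ and $x^+=(n+1,2n,1)$. By \eqref{eq:share}, $A_1=D_1+(x_1/s_3)D_3$. Let $Y$ be the value of $u_2$ at the step of $\Gamma^{x^+}$ that raises $u_1$ to $n+1$. For $n<j\le2n-2$, put
\[
U_j=\{u_3\ge j+n+3\}\cup\{u_1\ge n+1,\ u_2\ge j\}.
\]
The path $\Gamma^{x^-}$ enters $U_j$ by a $3$-step, so $A_1^{x^-}(U_j)=n/(3n+1)$.

Now consider $\Gamma^{x^+}$. By Lemma~\ref{lem:support}, it satisfies $u_3\le u_2+n+3$. If $Y<j$, it therefore enters $U_j$ by the $2$-step that raises $u_2$ to $j$. If $Y\ge j+3$, then $u_3\ge n+Y\ge j+n+3$ when $u_1$ reaches $n+1$, so the path has already entered $U_j$ by a $3$-step. With $w=(n+1)/(3n+2)$, DIM gives
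\[
\frac n{3n+1}\le\Pr(j\le Y\le j+2)+w\Pr(Y\ge j).
\]
Since $w\ge1/3$ and $w-n/(3n+1)\le1/n$, it follows that
\[
\tfrac13\Pr(Y\le n)\le\Pr(j\le Y\le j+2)+\tfrac1n.
\]
Averaging over the $n-2$ values of $j$ gives $\Pr(Y\le n)\le12/(n-2)<1/2$.

For $W=\{u_1>n,\ u_2>n\}$ we obtain $A_1^{x^+}(W)=\Pr(Y>n)>1/2$. By DIM, $A_1(W)>1/2$ at $(2n,2n,1)$. Exchanging features $1$ and $2$ gives $A_2(W)>1/2$ at the same explicand. Since $A_3(W)\ge0$, this contradicts completeness.
\end{proof}

\subsection{Chains of three}

\begin{proposition}\label{prop:three}
No $4$-system on a chain of three preserves GDIM.
\end{proposition}

\begin{proof}
Put $W=\{u_1\ge2,\ u_3\ge5\}$ and $U=W\cup\{u_2\ge5\}$. At the explicand $(1,4,1)$, the path enters $U$ by a $2$-step, so $A_1(U)+A_2(U)=1$. GDIM and completeness then give $A_3(U)=0$ at $(3,4,1)$. Thus $\Gamma^{(3,4,1)}$ almost surely does not enter $U$ by a $3$-step.

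The step that raises $u_3$ to $5$ starts outside $U$, because $u_2\le u_3=4$ there. It must end outside $U$, so it takes place while $u_1\le1$. Hence $W$ is entered by a $1$-step, and $A_2^{(3,4,1)}(W)=0$.

At $(3,1,1)$, Lemma~\ref{lem:support} gives $u_3-u_1\le3$ along the path. So $W$ is entered by the step that raises $u_3$ to $5$, and $A_2^{(3,1,1)}(W)=1/5$. This contradicts DIM for feature $2$.
\end{proof}

\subsection{Chains of four}

For chains of four we do not need GDIM. We let the top two features grow without bound, one after the other. The lower two then inherit an attribution method with the forbidden properties of Lemma~\ref{lem:fm}. The main difficulty is to show that this inherited method is complete.

\begin{proposition}\label{prop:four}
For all sufficiently large $N$, there is no $N$-system on a chain of four.
\end{proposition}

\begin{proof}
A system restricts to a system of any smaller size. So suppose, for a contradiction, that there is an $n$-system for every $n$.

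\medskip\noindent\emph{Step 1: removing the first feature.}
Write $\tilde y=(y_2,y_3,y_4)$ and $v_k=y_2+\dots+y_k$. Fix positive integers $z=(z_2,z_3,z_4)$, and consider the path $\Gamma^{(n,z)}$ of the $n$-system. By Lemma~\ref{lem:support}, $\tilde y$ stays in the finite set
\[
S_z=\{\tilde y\in\Z_{\ge0}^3:\ v_k\le z_2+\dots+z_k+1\text{ for }k=2,3,4\}.
\]
Let $H=\lfloor\sqrt n\rfloor$. The \emph{window} is the part of the path between its first visits to $u_1=n-2H$ and $u_1=n-H$. It contains $H+O(1)$ steps of each type. Steps of types $1,2,3,4$ change $\tilde y$ by $-e_2$, $e_2-e_3$, $e_3-e_4$ and $e_4$, respectively. For $\phi:\Z^3_{\ge0}\to\R$, put
\[
R_k^z(\phi)=\lim_n\frac1H\,\mathbb E\big[\text{sum of the increments of $\phi(\tilde y)$ over the $k$-steps in the window}\big].
\]
Each $R_k^z(\phi)$ is an average of $k$-step increments between points of $S_z$. Telescoping gives $R_1+R_2+R_3+R_4=0$.

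Define $P_j^z=R_j^z+\dots+R_4^z$ for $j=2,3,4$. Then
\begin{equation}\label{eq:prices}
P_2=-R_1,\qquad P_3=P_2-R_2,\qquad P_4=R_4.
\end{equation}
If $\phi$ is linear, $P_j(\phi)$ is its coefficient of $y_j$. If $\phi$ does not depend on $y_2$, then $P_2(\phi)=0$.

Let $\mathcal G$ be the set of functions $\phi$ for which $y_1+\phi(\tilde y)$ is nondecreasing along all steps. We claim that every $\phi\in\mathcal G$ has the following two properties.
\begin{enumerate}
\item[(I)] $z_jP_j^z(\phi)$ is nondecreasing in $z_j$.
\item[(II)] Let $p=z_2$. If $\phi=y_2$ where $y_2\ge p$, and $\phi\le p-1$ where $y_2\le p-1$, then $\sum_{j=2}^4z_jP_j^z(\phi)\le p$.
\end{enumerate}

To prove them, let $h_n$ be $y_1+\phi$ clipped to the interval $[n-2H,n-H]$. Then $h_n\in\F_T$, and $h_n$ does not depend on $z$. Since $\phi$ is bounded on $S_z$, the increments of $h_n$ along the path equal those of $y_1+\phi$ inside the window and vanish outside it, with $O(1)$ bounded exceptions. As $s_k/n\to1$, equation \eqref{eq:share} gives
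\begin{equation}\label{eq:limit}
z_jP_j^z(\phi)=\lim_n\frac nH\,A_j^{(n,z)}(h_n).
\end{equation}
DIM now proves (I).

For (II), note that $h_n$ is a constant plus the integral of the upper sets $U_\tau=\{y_1+\phi\ge\tau\}$ over $n-2H\le\tau\le n-H$. Put $t=\lceil\tau\rceil-p$. By the hypothesis on $\phi$, the set $U_\tau$ agrees with $\{u_2\ge t+p\}$ on $\{u_1\le t\}$. At the explicand $(t,z)$ it is therefore entered by a $2$-step, so $A_1(U_\tau)=t/(t+p)$. DIM and completeness give
\[
\sum_{j=2}^4A_j^{(n,z)}(U_\tau)\le\frac p{t+p}\le\frac p{n-2H}.
\]
Integrating over $\tau$ and using \eqref{eq:limit} proves (II).

\medskip\noindent\emph{Step 2: removing the second feature.}
Fix positive integers $w=(w_3,w_4)$. Let $\chi(y_3,y_4)$ be Lipschitz, with $\chi(0)=0$ and
\begin{equation}\label{eq:cone}
\tfrac12\ge\partial_3\chi\ge\partial_4\chi\ge0\quad\text{almost everywhere}.
\end{equation}
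We will show that
\begin{equation}\label{eq:key}
\lim_p\Big(w_3P_3^{(p,w)}(\chi)+w_4P_4^{(p,w)}(\chi)\Big)\le\chi(w)+3.
\end{equation}

We first bound $\chi$ on $S_{(p',w)}$, for any $p'\ge1$. At a point of this set, put $c=p'+1-y_2\ge0$. Then $y_3\le w_3+c$ and $y_3+y_4\le w_3+w_4+c$. By \eqref{eq:cone}, $\chi\le\chi(w_3+c,w_4)\le\chi(w)+c/2$. Hence
\begin{equation}\label{eq:bound}
y_2+\chi\le\chi(w)+\tfrac12(y_2+p'+1)\quad\text{on }S_{(p',w)}.
\end{equation}

For large $p$, consider
\[
\phi=\max\big(y_2,\ \min(y_2+\chi,\ p-1)\big).
\]
It lies in $\mathcal G$, because $y_1+\phi=\max(u_2,\min(u_2+\chi,\,u_1+p-1))$, and $u_2+\chi$ is nondecreasing along all steps by \eqref{eq:cone}. It also meets the hypothesis of (II).

Take $p'=p-2-\lceil\chi(w)\rceil$. By \eqref{eq:bound}, $\phi=y_2+\chi$ on $S_{(p',w)}$, so $P_2^{(p',w)}(\phi)=1$. Property (I) gives $pP_2^{(p,w)}(\phi)\ge p'$. Then (II) gives
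\begin{equation}\label{eq:almost}
w_3P_3^{(p,w)}(\phi)+w_4P_4^{(p,w)}(\phi)\le p-p'\le\chi(w)+3.
\end{equation}

It remains to replace $\phi$ by $y_2+\chi$ in \eqref{eq:almost}. Fix an integer $C\ge3+2\chi(w)$. By \eqref{eq:bound} with $p'=p$, the two functions agree on $S_{(p,w)}$ except where $y_2>p-C$. Both change by at most one on a $3$-step or a $4$-step, and these steps leave $y_2$ fixed. Since $v_k\ge y_2$, it suffices to show that, for $k=3,4$, the $k$-steps starting at $v_k\ge p-C$ have vanishing weight in the average $R_k^{(p,w)}$.

This weight is $R_k(\rho)$, where $\rho=(v_k-p+C)^+$. Among steps of types $2,3,4$, only $k$-steps change $\rho$, so the weight equals $P_2(\rho)$. The function $v_k-\rho=\min(v_k,p-C)$ lies in $\mathcal G$. It equals $v_k$ on $S_{(p'',w)}$, where $p''=p-C-w_3-w_4-1$. By (I),
\[
p\big(1-P_2^{(p,w)}(\rho)\big)\ge p''.
\]
The weight is thus at most $1-p''/p$, which tends to zero. Since $P_3(y_2)=P_4(y_2)=0$, this proves \eqref{eq:key}.

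\medskip\noindent\emph{Step 3: the contradiction.}
Let $\chi(y_3,y_4)$ be any Lipschitz function on the quadrant, and put $\chi_K=K\chi(\cdot/K)$ for integers $K\ge1$. For $z=(z_3,z_4)\in\{(1,1),(1,8)\}$ and $j=3,4$, define
\[
B_j^z(\chi)=\lim_K\lim_p\ z_jP_j^{(p,Kz)}(\chi_K).
\]
The terms are bounded, because $\chi_K$ has the same Lipschitz constant as $\chi$. We check the four properties in Lemma~\ref{lem:fm}, with indices $3,4$ in place of $1,2$.

(i) Apply \eqref{eq:key} with $w=Kz$ and divide by $K$. This gives $B_3^z(\chi)+B_4^z(\chi)\le\chi(z)-\chi(0)$ whenever \eqref{eq:cone} holds. Equality holds for linear functions. For arbitrary $\chi$ and small $\varepsilon>0$, both functions $y_3/3+y_4/6\pm\varepsilon\chi$ satisfy \eqref{eq:cone}. Hence equality holds for all $\chi$.

(ii) By \eqref{eq:prices}, $P_4=R_4$, and $P_3=-R_2$ on functions of $(y_3,y_4)$. These are averages of increments in $y_4$ and in $y_3$, respectively.

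(iii) If $\chi$ is a function of $y_3+y_4$, then $P_3-P_4=R_3$ vanishes on $\chi_K$.

(iv) If $\chi$ is nondecreasing in $y_4$, then $2y_2/3+y_3/3+\varepsilon\chi_K\in\mathcal G$ for small $\varepsilon>0$. The linear part has $P_4=0$, so (I) applies.

This contradicts Lemma~\ref{lem:fm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:iff}]
Part (a) is Proposition~\ref{prop:pair}.

If a component is not a chain, take a shortest path between two of its incomparable features. The first three features on that path contain exactly two ranked pairs. By transitivity they form a fork or a join. So under the hypothesis of (b), the ranking restricts to a fork, a join, or a chain of four. Lemma~\ref{lem:reduce} and Propositions~\ref{prop:fork}, \ref{prop:join} and \ref{prop:four} prove (b). The same lemma and Proposition~\ref{prop:three} prove (c).

Finally, a feature in two ranked pairs produces a fork, a join, or a chain of three. These were excluded under GDIM with $N=16$, $54$ and $4$, respectively. This proves the corollary.
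\end{proof}

\section{Examples}

All examples use the zero baseline, and RShap is computed in its grid form.

\subsection{Two ranked counts}

\begin{example}
Take Chen's model $f=\log(1+10y_1+9y_2)$ at $x=(4,1)$. BShap gives approximately $(2.66,1.25)$. The more serious feature receives only $0.67$ per unit, so ASPM fails. For RShap, the premium is
\[
\Pi(4)=\log\Big(\frac{11}{10}\cdot\frac{21}{20}\cdot\frac{31}{30}\cdot\frac{41}{40}\Big)\approx0.20.
\]
The attributions are approximately $(3.17,0.74)$, or $0.79$ and $0.74$ per unit.
\end{example}

\begin{example}
The model $f=\min(2y_1,\,y_1+y_2)$ obeys $1\succ2$. IG gives $(6,0)$ at $(3,4)$ and $(5,4)$ at $(5,4)$. Two additional severe events thus lower their attribution, and DIM fails. For RShap the premium is $1$ at both points, and the attribution of feature $1$ rises from $22/7$ to $49/9$.
\end{example}

\subsection{Additive models}

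RShap is exact on affine models. On a model $Cy_1+g(y_2)$ with nonlinear $g$, however, it need not give feature $2$ the amount $g(x_2)-g(0)$. This limitation is shared by every admissible method.

\begin{proposition}
Let $m=2$, $1\succ2$ and $X=\{0,1,2\}^2$ or $[0,2]^2$. No admissible BAM gives $A_2=1$ for the model $h=2y_1+\min(y_2,1)$ at both $(1,1)$ and $(1,2)$.
\end{proposition}

\begin{proof}
Let $f=\min(y_1+y_2,1)$. Both $f$ and $y_1+y_2-f$ lie in $\F_\succ$, and their sum has equal attributions per unit. So ASPM holds with equality for $f$, and $A_2(f)=x_2/(x_1+x_2)$ at both explicands. The model $h-f$ also lies in $\F_\succ$. If $A_2(h)=1$ at both, then $A_2(h-f)$ falls from $1/2$ to $1/3$, which contradicts DIM.
\end{proof}

\subsection{The three past-due counts}

The credit model in \cite{chen} ranks the three counts of Example~\ref{ex:credit} and caps each at four. Its other features can be held at the baseline, so Theorem~\ref{thm:main}(c) applies: no admissible method for this class of models preserves GDIM. The theorem concerns methods that must work on the whole class. A particular fitted model may still receive satisfactory explanations.

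Theorem~\ref{thm:main}(a) offers two remedies. One can merge two adjacent duration bands before training, which leaves a single ranked pair. Alternatively, one can keep all three counts and require ASPM for just one chosen pair. RShap applies in both cases.

\section{Conclusion}

Knowing the ranking helps a linear attribution method, but only up to a point. Disjoint ranked pairs can be explained with both DIM and ASPM, although this is impossible for a method that must serve all rankings at once. Forks, joins and chains of four cannot. Under GDIM, chains of three cannot either, and disjoint pairs are exactly the rankings that can be respected. For richer rankings one must give up an axiom, such as linearity, or restrict the models further.

Three questions remain. (1) Is there an admissible method for a chain of three when GDIM is dropped? This is the only component type that Theorem~\ref{thm:main} leaves undecided under the original axioms. (2) What are the smallest grids on which the obstructions appear? Our argument for chains of four gives no explicit value of $N_0$. (3) When no admissible method exists, how small can the violation of DIM be made while ASPM holds exactly?

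\begin{thebibliography}{99}

\bibitem{chen} D. Chen. Can I trust the explanations? Investigating explainable machine learning methods for monotonic models. arXiv:2309.13246, 2023.

\bibitem{groups} D. Chen, J. Chen, and W. Ye. Why groups matter: Necessity of group structures in attributions. arXiv:2408.05701, 2024.

\bibitem{pricing} D. Chen and Y. Gao. Attribution methods in asset pricing: Do they account for risk? arXiv:2407.08953, 2024.

\bibitem{text} D. Chen and P. Guo. Shapley in context: Explaining financial language with domain expertise. arXiv:2607.00856, 2026.

\bibitem{chenye} D. Chen and W. Ye. How to address monotonicity for model risk management? \emph{ICML}, 2023.

\bibitem{fm} E. Friedman and H. Moulin. Three methods to share joint costs or surplus. \emph{Journal of Economic Theory}, 87:275--312, 1999.

\bibitem{gupta} M. Gupta, E. Louidor, O. Mangylov, N. Morioka, T. Narayan, and S. Zhao. Multidimensional shape constraints. \emph{ICML}, 2020.

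\bibitem{lovasz} L. Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}. Springer, 1983.

\bibitem{lundberg} S. Lundberg and S.-I. Lee. A unified approach to interpreting model predictions. \emph{NeurIPS}, 2017.

\bibitem{moulin} H. Moulin. On additive methods to share joint costs. \emph{Japanese Economic Review}, 46:303--332, 1995.

\bibitem{serial} H. Moulin and S. Shenker. Serial cost sharing. \emph{Econometrica}, 60:1009--1037, 1992.

\bibitem{ms} H. Moulin and Y. Sprumont. On demand responsiveness in additive cost sharing. \emph{Journal of Economic Theory}, 125:1--35, 2005.

\bibitem{mv} H. Moulin and R. Vohra. Characterization of additive cost sharing methods. \emph{Economics Letters}, 80, 2003.

\bibitem{owen} G. Owen. Values of games with a priori unions. In \emph{Mathematical Economics and Game Theory}. Springer, 1977.

\bibitem{many} M. Sundararajan and A. Najmi. The many Shapley values for model explanation. \emph{ICML}, 2020.

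\bibitem{ig} M. Sundararajan, A. Taly, and Q. Yan. Axiomatic attribution for deep networks. \emph{ICML}, 2017.

\bibitem{wang} Y. Wang. The additivity and dummy axioms in the discrete cost sharing model. \emph{Economics Letters}, 64, 1999.

\end{thebibliography}

\end{document}
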